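# ANALYZING EARLY TRIAL TERMINATION IN BAYESIAN OPTIMIZATION USING BESSEL'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization can save measurements by abandoning unpromising trials. The main theorem of the OPPA paper states that this is compatible with cumulative regret $\tilde{\mathcal O}(\sqrt{N/q_{\min}})$, and that every trial worse than an earlier one is cut short. Its proof imports a self-normalized confidence bound for kernel regression. We give a short proof from textbook facts. The confidence bound follows from Bessel's inequality and a ratio of two univariate normal densities, and the regret is summed using $1\le e^{-g}+g$. We keep the original thresholds and leading constant. The paper's explicit regret inequality is false for very small noise. We prove it for all horizons with a lower-order correction, and without the correction beyond an explicit horizon.

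## 1 INTRODUCTION

The throughput of a parallel training configuration is measured by timing several training steps, and a poor configuration often reveals itself after a few of them. OPPA (Anonymous, n.d.) exploits this by combining GP-UCB (Srinivas et al., 2012) with a test that ends such trials early. Its Thm. 4.1, made formal in its Thms. F.5 and F.8, bounds the regret and guarantees that the test catches inferior trials.

Most of the difficulty lies in a *confidence bound that remains valid under adaptive sampling*. The OPPA paper takes this bound from Kirschner & Krause (2018). A self-contained proof has to supply it, and also has to account for *trial lengths that depend on the noise*.

This note does both in two short lemmas. Sec. 2 reviews earlier arguments, and Sec. 3 fixes the model. Sec. 4 describes the proof and states the result, and Sec. 5 compares it with existing proofs. The complete proof is in App. A.2. Numbers prefixed by "OPPA" refer to the source manuscript.

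## 2 BACKGROUND AND RELATED WORKS

This section records where our ingredients come from and which facts we use without proof.

### 2.1 CONFIDENCE AND REGRET BOUNDS FOR GP-UCB

**Self-normalized bounds.** The usual analysis separates the regression error into bias and noise, then controls the noise by the method of mixtures (Abbasi-Yadkori et al., 2011). Whitehouse et al. (2023) simplify the Hilbert-space case by truncating to finite dimension and passing to a limit. The most direct version we know is that of Maran & Szepesvári (2026, Lemma C.2), who combine rank-one operator updates with a scalar Gaussian mixture.

**Likelihood ratios.** Stopped and mixed likelihood ratios go back to Wald (1945) and Robbins (1970). Neiswanger & Ramdas (2021) and Flynn & Reeb (2025) use such mixtures for Gaussian processes (GPs). Kirschner et al. (2025) give a short derivation in $\mathbb R^d$ from prior and posterior densities, and remark on the kernel case. Our Lemma A.2 applies their sequential mixing to stopped trials. For equal noise variances, the radius in our Corollary A.3 is that of Flynn & Reeb.

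**Deterministic bounds.** The interpolation bound of Golomb & Weinberger (1959) has extensions to noise of bounded energy (Lahr et al., 2025). Zhdanov & Kalnishkan (2011) express the ridge objective as a sum of normalized prediction errors. Our Lemma A.1 merges these two kinds of statement, by viewing prediction as Gram–Schmidt orthogonalization (Kailath, 1968).

**Summing the regret.** To keep the noise level in the leading term, recent analyses treat rounds of large variance separately (Flynn & Reeb, 2025; Zhu et al., 2026). We instead adapt a weighting that Zhdanov & Kalnishkan use for clipped square loss.

### 2.2 STANDARD FACTS

Beyond elementary linear algebra and probability, we use the following.

- **Bessel's inequality.** If $u_1,\dots,u_m$ are nonzero and orthogonal, then $\sum_j\langle h,u_j\rangle^2/\|u_j\|^2\le\|h\|^2$.
- **Optional stopping.** A martingale started at 1 has mean 1 at any bounded stopping time.
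- **Ville's (1939) inequality.** A nonnegative martingale started at 1 ever reaches $1/\delta$ with probability at most $\delta$.
- **Gaussian tails.** If $Z\sim\mathcal N(0,1)$ and $c\ge0$, then $\mathbb P(|Z|>c)\le2e^{-c^2/2}$.

## 3 PROBLEM SETUP

We work in the model of OPPA App. F.3.2. Fix $N$, $\delta\in(0,1)$, $s>0$, and integers $1\le q_{\min}<q_{\max}$.

**Assumption 3.1.** The function $f:\mathcal X\to\mathbb R$ lies in the reproducing kernel Hilbert space $\mathcal H_k$ of a kernel $k$, has $\|f\|\le B$, and is maximized at $x^*$. Step $j$ of trial $i$ returns $y_{i,j}=f(x_i)+\varepsilon_{i,j}$, where the $\varepsilon_{i,j}$ ($i\le N$, $j\le q_{\max}$) are i.i.d. $\mathcal N(0,s^2)$.

The source also draws $f$ from a GP. We do not need this, and a random $f$ independent of the noise is covered by conditioning on it. Put $\kappa^2=\sup_xk(x,x)$ and $\Delta=f(x^*)-\inf f$, so that $\Delta\le2\kappa B$.

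Trial $i$ lasts $\hat q_i$ steps. Write
$$\bar y_{i,q}=\frac1q\sum_{j\le q}y_{i,j},\qquad \bar y_i=\bar y_{i,\hat q_i},\qquad v_i=s^2/\hat q_i .$$
With $\mathbf X_n=[x_1\cdots x_n]$, $\mathbf y_n=[\bar y_1\cdots\bar y_n]^\top$ and $A_n=k(\mathbf X_n,\mathbf X_n)+\operatorname{diag}(v_1,\dots,v_n)$, the surrogate is
$$\mu_n(x)=k(x,\mathbf X_n)A_n^{-1}\mathbf y_n,\qquad \sigma_n^2(x)=k(x,x)-k(x,\mathbf X_n)A_n^{-1}k(\mathbf X_n,x), \tag{1}$$
where $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. Define the predictive variance, information gain and exploration weight by
$$w_i=\sigma_{i-1}^2(x_i)+v_i,\quad g_i=\tfrac12\log\frac{w_i}{v_i},\quad G_n=\sum_{i\le n}g_i,\quad b_n=B+\sqrt{2G_n+2\log(1/\delta)}. \tag{2}$$
The source's $\gamma_N$ is the maximum of $G_N$ over inputs, so $G_N\le\gamma_N$. Its thresholds are
$$\tau_q=cs\Big(\frac1{\sqrt{q_{\min}}}+\frac1{\sqrt q}\Big),\qquad c=\sqrt{2\log(2Nq_{\max}/\delta)}. \tag{3}$$

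**Algorithm 1.** For $i=1,\dots,N$:

1. Choose $x_i$ to maximize $\mu_{i-1}+\beta_i\sigma_{i-1}$, where $\beta_i=b_{i-1}$. We assume a maximizer exists and is selected measurably.
2. Stop the trial at the first $q\ge q_{\min}$ with $\bar y_{i,q}<\max_{j<i}\bar y_j+\tau_q$, or at $q_{\max}$ at the latest. Here $\max\emptyset=-\infty$.

This is OPPA Algorithm 2 with two conventions made explicit. The guard $q\ge q_{\min}$ comes from OPPA Algorithm 3 and is used in the source's proof. The weight printed in OPPA Eq. (32) equals $b_i$, by Lemma A.1. It depends on trial $i$ itself, so we compute it from the completed trials.

The proof must respect two features of the problem.

$\boxed{\text A}$ The length $\hat q_i$ depends on the noise in trial $i$. Hence $\bar y_i$ is generally *biased*, and $v_i$ is not known before the trial.

$\boxed{\text B}$ The variance $\sigma_{i-1}^2(x_i)$ can far exceed $v_i$, yet the leading regret term must scale as $s/\sqrt{q_{\min}}$.

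## 4 METHOD

The argument is built around one scalar per trial:
$$D_i=\frac{(\bar y_i-f(x_i))^2}{v_i}-\frac{(\bar y_i-\mu_{i-1}(x_i))^2}{w_i}. \tag{4}$$

### 4.1 BOUNDING THE SURROGATE ERROR

In Step ①, we place $f$ and the normalized noise in a single vector. Bessel's inequality bounds the squared error at every $x$ by $\sigma_n^2(x)(B^2+\sum_{i\le n}D_i)$. This step is deterministic, so $\boxed{\text A}$ does not affect it.

### 4.2 CONTROLLING THE STOPPED TRIALS

In Step ②, we recognize $e^{D_i/2-g_i}$ as a likelihood ratio. It keeps mean one when a trial is stopped, which settles $\boxed{\text A}$ and bounds $\sum_iD_i$.

### 4.3 SUMMING THE REGRET

In Step ③, we multiply the regret of trial $i$ by $e^{-g_i}+g_i\ge1$. The first weight shrinks the posterior standard deviation to the scale of the noise, and the second sums to $G_N$. This settles $\boxed{\text B}$. A union bound for the stopping test completes the result.

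**Theorem 4.1** (OPPA's main theorem, informally). *On a finite set of configurations, with probability at least $1-2\delta$, the regret $R_N=\sum_{i\le N}(f(x^*)-f(x_i))$ of Algorithm 1 is $\tilde{\mathcal O}(\sqrt{N/q_{\min}})$, and every trial with $f(x_i)<\max_{j<i}f(x_j)$ has $\hat q_i=q_{\min}<q_{\max}$.*

The formal versions, Thms. A.4 and A.6, allow arbitrary domains and infinite-dimensional $\mathcal H_k$.

## 5 COMPARISON WITH EXISTING PROOFS

Table 1 compares our argument with a complete proof assembled from the kernel analyses in Sec. 2.1.

*Table 1: What each part of the proof requires.*

| Task | Existing arguments | This note |
|---|---|---|
| Bound the error at $x$ | A covariance operator, identities converting it to Eq. (1), and a bias–noise split or a completed square | Bessel's inequality |
| Construct the martingale | A multivariate Gaussian mixture, or rank-one inverse updates followed by a scalar mixture | A scalar mixture alone |
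| Allow stopped trials | An additional reduction to single steps and back to averages | Optional stopping, within the same lemma |
| Sum the regret | Two classes of rounds, each with its own estimate | $1\le e^{-g}+g$ |

The shorter route loses nothing in the constants. Our confidence radius is at most the source's, and the leading regret term keeps its factor $\sqrt8$. The case split of Flynn & Reeb (2025) gives $\sqrt{12}$ in the corresponding place.

## 6 CONCLUSION

OPPA's guarantee follows from one orthogonalization, one likelihood-ratio martingale, a scalar inequality and a union bound. The regret proof uses no property of the termination rule except that it is a stopping time in $[q_{\min},q_{\max}]$, so it applies to other such rules as well.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Proc. NeurIPS*, 2011.

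Anonymous. Configuring parallel training of neural networks using Bayesian optimization. Manuscript, n.d.

H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. In *Proc. AISTATS*, 2025. arXiv:2403.12732.

M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, 1959.

T. Kailath. An innovations approach to least-squares estimation, Part I. *IEEE Trans. Automatic Control*, 1968.

J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. In *Proc. COLT*, 2018.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. 2025. arXiv:2502.14689.

A. Lahr, J. Köhler, A. Scampicchio, and M. N. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. 2025. arXiv:2505.22235.

D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. 2026. arXiv:2605.05967.

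W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. In *Proc. ALT*, 2021. arXiv:2006.07368.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.

N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Information Theory*, 2012.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.

J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. 2023. arXiv:2307.07539.

F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. 2011. arXiv:1112.1390.

Y. Zhu, J. C. Duchi, and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. 2026. arXiv:2601.02022.

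## A DETAILED ANALYSIS OF EARLY TRIAL TERMINATION

### A.1 INTUITION BEHIND THE PROOF

The function and the normalized noise together have a fixed squared length. The surrogate's past prediction errors and its present error at $x$ are orthogonal components of this vector. A large present error therefore forces the past errors to be small, so small that the surrogate would have predicted the data much better than $f$ itself. The likelihood ratio shows that this is improbable.

### A.2 PROOF OF THM. 4.1

We begin with the deterministic step.

**Lemma A.1.** *For every realization of the data, every $0\le n\le N$ and every $x\in\mathcal X$,*
$$(f(x)-\mu_n(x))^2\le\sigma_n^2(x)\Big(B^2+\sum_{i\le n}D_i\Big). \tag{5}$$
*Moreover, $\det A_n=\prod_{i\le n}w_i$.*

*Proof.* Work in $\mathcal H_k\oplus\mathbb R^n$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, write $k_x=k(x,\cdot)$, and set
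$$a_i=k_{x_i}+\sqrt{v_i}\,e_i,\qquad h=f+\sum_{i\le n}\frac{\bar y_i-f(x_i)}{\sqrt{v_i}}\,e_i .$$
Then $\langle h,a_i\rangle=\bar y_i$ and $\langle h,k_x\rangle=f(x)$.

Let $P_i$ be the orthogonal projection onto the span of $a_1,\dots,a_i$, with $P_0=0$. These vectors have Gram matrix $A_i$, and $\langle k_x,a_j\rangle=k(x,x_j)$. So $P_ik_x$ has coefficient vector $A_i^{-1}k(\mathbf X_i,x)$, and Eq. (1) reads
$$\mu_i(x)=\langle h,P_ik_x\rangle,\qquad \sigma_i(x)=\|k_x-P_ik_x\|.$$

Apply Gram–Schmidt to $a_1,\dots,a_n,k_x$. Since $e_i$ is orthogonal to $\mathcal H_k$ and to $a_1,\dots,a_{i-1}$, the resulting orthogonal vectors satisfy
$$\begin{aligned}
u_i&=a_i-P_{i-1}k_{x_i}, & \|u_i\|^2&=w_i, & \langle h,u_i\rangle&=\bar y_i-\mu_{i-1}(x_i),\\
u&=k_x-P_nk_x, & \|u\|^2&=\sigma_n^2(x), & \langle h,u\rangle&=f(x)-\mu_n(x).
\end{aligned}$$
If $u=0$, both sides of Eq. (5) vanish. Otherwise, Bessel's inequality gives
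$$\frac{(f(x)-\mu_n(x))^2}{\sigma_n^2(x)}+\sum_{i\le n}\frac{(\bar y_i-\mu_{i-1}(x_i))^2}{w_i}\le\|h\|^2\le B^2+\sum_{i\le n}\frac{(\bar y_i-f(x_i))^2}{v_i},$$
which is Eq. (5). Finally, the Gram determinant $\det A_n$ equals $\prod_i\|u_i\|^2$. □

Next we bound the sum in Eq. (5).

**Lemma A.2.** *With probability at least $1-\delta$, we have $\sum_{i\le n}D_i\le2G_n+2\log(1/\delta)$ for all $n\le N$.*

*Proof.* Let $\varphi(\cdot\,;m,v)$ be the density of $\mathcal N(m,v)$. Condition on the first $i-1$ trials, which fixes $x_i$, $\mu_{i-1}$ and $\sigma_{i-1}$. For $\theta\in\mathbb R$, put
$$Z_q(\theta)=\prod_{j\le q}\frac{\varphi(y_{i,j};\theta,s^2)}{\varphi(y_{i,j};f(x_i),s^2)}=\frac{\varphi(\bar y_{i,q};\theta,s^2/q)}{\varphi(\bar y_{i,q};f(x_i),s^2/q)}.$$
The second equality holds because $\sum_{j\le q}(y_{i,j}-\theta)^2-q(\bar y_{i,q}-\theta)^2$ does not depend on $\theta$. The factors in the product are independent with mean one, so optional stopping gives $\mathbb E\,Z_{\hat q_i}(\theta)=1$.

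Average over $\theta\sim\mathcal N(\mu_{i-1}(x_i),\sigma_{i-1}^2(x_i))$. Normal variances add under convolution, so the average of $Z_{\hat q_i}(\theta)$ is
$$\frac{\varphi(\bar y_i;\mu_{i-1}(x_i),w_i)}{\varphi(\bar y_i;f(x_i),v_i)}=e^{D_i/2-g_i}.$$
By Tonelli's theorem, this also has conditional mean one. Hence $\exp(\frac12\sum_{i\le n}D_i-G_n)$ is a nonnegative martingale started at 1, and Ville's inequality gives the claim. □

Substituting Lemma A.2 into Lemma A.1 gives the confidence bound.

**Corollary A.3.** *Let $\rho_n=\sqrt{B^2+2G_n+2\log(1/\delta)}\le b_n$. With probability at least $1-\delta$, we have $|f(x)-\mu_n(x)|\le\rho_n\sigma_n(x)$ for all $x\in\mathcal X$ and $0\le n\le N$.*

We can now bound the regret.

**Theorem A.4.** *With probability at least $1-\delta$,*
$$R_N\le s\,b_N\sqrt{\frac{8N\gamma_N}{q_{\min}}}+\Delta\gamma_N. \tag{6}$$
*On the same event, the term $\Delta\gamma_N$ can be dropped whenever $N\ge q_{\min}\kappa^2b_N^2/s^2$. What remains is exactly the inequality of OPPA Thm. F.5.*

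*Proof.* Work on the event of Corollary A.3, and let $r_i=f(x^*)-f(x_i)\in[0,\Delta]$. Since $\rho_{i-1}\le\beta_i\le b_N$, the choice of $x_i$ gives the usual optimism bound
$$r_i\le\mu_{i-1}(x_i)+\beta_i\sigma_{i-1}(x_i)-f(x_i)\le(b_N+\rho_N)\,\sigma_{i-1}(x_i).$$
We use $1-e^{-t}\le t$ twice. First, Eq. (2) gives $\sigma_{i-1}^2(x_i)e^{-2g_i}=v_i(1-e^{-2g_i})\le2v_ig_i$. Second,
$$r_i\le r_ie^{-g_i}+r_ig_i\le(b_N+\rho_N)\sqrt{2v_ig_i}+\Delta g_i .$$
Sum over $i$, using $v_i\le s^2/q_{\min}$ and Cauchy–Schwarz:
$$R_N\le(b_N+\rho_N)\,s\sqrt{2NG_N/q_{\min}}+\Delta G_N. \tag{7}$$
As $\rho_N\le b_N$ and $G_N\le\gamma_N$, this proves Eq. (6).

For the last claim, $b_N^2-\rho_N^2\ge2B\sqrt{2G_N}$ implies $b_N-\rho_N\ge B\sqrt{2G_N}/b_N$. If $s\sqrt{N/q_{\min}}\ge\kappa b_N$, then
$$\Delta G_N\le2\kappa BG_N\le(b_N-\rho_N)\,s\sqrt{2NG_N/q_{\min}}.$$
Inserting this into Eq. (7) gives $R_N\le s\,b_N\sqrt{8NG_N/q_{\min}}$. □

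*Remark A.5* (The rate on a finite set of configurations). Let $V=\operatorname{diag}(v_1,\dots,v_N)$ and $C=V^{-1/2}k(\mathbf X_N,\mathbf X_N)V^{-1/2}$. Lemma A.1 gives $2G_N=\log\det(I+C)$. For any inputs, $C$ is positive semidefinite with rank at most $|\mathcal X|$ and trace at most $N\kappa^2q_{\max}/s^2$. Therefore
$$\gamma_N\le\tfrac12|\mathcal X|\log\big(1+N\kappa^2q_{\max}/s^2\big).$$
In particular, the horizon condition of Thm. A.4 holds for all large $N$. For every $N\ge q_{\min}$, Eq. (6) gives $R_N=\mathcal O\big(\sqrt{N/q_{\min}}\,\log(Nq_{\max})\big)$, with a constant independent of $N$, $q_{\min}$ and $q_{\max}$.

The termination guarantee uses the source's union bound, which we write in direct form.

**Theorem A.6.** *With probability at least $1-\delta$, every trial $i\le N$ with $f(x_i)<\max_{j<i}f(x_j)$ has $\hat q_i=q_{\min}$.*

*Proof.* For fixed $(i,q)$, the variable $\bar y_{i,q}-f(x_i)=q^{-1}\sum_{j\le q}\varepsilon_{i,j}$ is $\mathcal N(0,s^2/q)$, whether or not all $q$ steps are run. By the Gaussian tail bound, with probability at least $1-2Nq_{\max}e^{-c^2/2}=1-\delta$, we have $|\bar y_{i,q}-f(x_i)|\le cs/\sqrt q$ for all pairs $(i,q)$.

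On this event, if $j<i$ and $f(x_i)<f(x_j)$, then for every $q$,
$$\bar y_{i,q}<f(x_j)+\frac{cs}{\sqrt q}\le\bar y_j+\frac{cs}{\sqrt{\hat q_j}}+\frac{cs}{\sqrt q}\le\bar y_j+\tau_q .$$
So trial $i$ stops the first time it is tested. □

Thms. A.4 and A.6 hold together with probability at least $1-2\delta$. With Remark A.5, this proves Thm. 4.1.

A fixed prior mean $m$ with $\|f-m\|\le B$ is also covered. Apply the two lemmas to $f-m$, and Eq. (6) and Thm. A.6 follow unchanged.

### A.3 TOY EXAMPLES

These examples explain our two departures from the source's argument. They are not used in the proof.

**OPPA Thm. F.5 needs a correction or a horizon condition.** Take $\mathcal X=\{1,2\}$, kernel matrix $\operatorname{diag}(1,\frac14)$, and $B=1$. Let $f$ satisfy $\|f\|\le1$ and $f(2)-f(1)\ge\frac14$. Such functions include a neighborhood of $(0,\frac38)$, so they have positive prior probability. The first query is $x_1=1$, hence $R_N\ge\frac14$ surely.

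Now let $s\to0$ with everything else fixed. Remark A.5 gives
$$s\,b_N\sqrt{8N\gamma_N/q_{\min}}=\mathcal O(s\log(1/s))\to0 .$$
Thus the uncorrected inequality fails with probability one for small $s$. The faulty step is OPPA Eq. (43), which uses $u\le\log(1+u)$.

**Stopped averages are biased.** Take $q_{\min}=1$ and $q_{\max}=2$. Given the past, a trial $i\ge2$ stops after one step exactly when $\varepsilon_{i,1}<t$, for some finite $t$. Its conditional mean error is
$$\mathbb E[\varepsilon_{i,1}\mathbb 1_{\varepsilon_{i,1}<t}]+\tfrac12\mathbb E[\varepsilon_{i,1}\mathbb 1_{\varepsilon_{i,1}\ge t}]=\tfrac12\mathbb E[\varepsilon_{i,1}\mathbb 1_{\varepsilon_{i,1}<t}]<0 .$$
A bound for centered heteroscedastic noise therefore cannot be applied directly to the $\bar y_i$, as is done in OPPA Lemma F.3. The conclusion of that lemma is still true, by Corollary A.3.

## B REGARDING THE NOVELTY OF THE PROOF

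The algorithm, the theorem and the union bound in Thm. A.6 belong to the OPPA paper. The optimism step is that of Srinivas et al. (2012), and the other ingredients are credited in Sec. 2.1.

Our contribution is the way they are combined. Appending the test point to the Gram–Schmidt sequence makes Bessel's inequality produce exactly the quantity that the stopped likelihood ratio controls. The weights $e^{-g_i}$ and $g_i$ then recover the source's leading constant without a case split. We know of no earlier proof along this route.

## C LIMITATIONS

Like the source's formal theorems, ours concern GP-UCB with a fixed kernel and a known noise level. They do not cover the memory constraint, hyperparameter refitting, outlier removal, or exclusion of repeated configurations in the implemented system.

A version of OPPA is listed at ICML 2026 under the title *Bayesian Optimization with Early Trial Termination for Speeding Up Parallel Neural Network Training*. We have not seen its proofs, and the corrections in App. A.3 refer only to the anonymous manuscript.
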